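\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\piE}{\pi^{\mathrm{E}}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\br}{\bar{r}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\Dev}{\operatorname{Dev}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does Adversarial Imitation Learning Succeed from One Trajectory?\\ An Induced-reward Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

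\begin{document}
\maketitle

\begin{abstract}
Adversarial imitation learning (AIL) can reproduce a long-horizon skill from one demonstration that misses almost every state. \citet{xu2022} proved this for the total variation distance, on instances where every non-expert action is fatal. Which experts does AIL recover when mistakes are survivable, and does the answer depend on the divergence? We answer both questions for mixing experts in systems with diffuse transitions. Sampling noise biases the discriminator toward an explicit \emph{induced reward}, which is a function of the expert's own state density. If the expert is strictly optimal for this reward, the imitation gap is $O(1)$, uniformly in the horizon $H$, the number of states $S$ and the number of trajectories $N\ge1$. If the expert is strictly suboptimal for it, the gap is $\Omega(H)$ whenever $NH=O(S)$. The criterion applies to the Jensen--Shannon objective of GAIL. It gives GAIL a one-trajectory, horizon-free guarantee for noisy regulators in which no action is fatal. It also shows that the divergence matters. Among divergences with a concave reward shape, forward KL is the only one whose gap is $o(H)$ for every expert and every state reward. Yet there is an instance on which GAIL always has gap $O(1)$, while forward KL can have gap $\Omega(\sqrt H)$ and total variation can have gap $\Omega(H)$.
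\end{abstract}

\section{Introduction}

In imitation learning, an agent observes $N$ expert trajectories of length $H$ and must match the expert's return without seeing any reward. Behavioral cloning (BC) copies the recorded actions. It has no guidance on other states, and its errors can compound \citep{ross2010}. Adversarial imitation learning (AIL) instead matches the state-action distribution of the demonstrations. Its best-known form, GAIL \citep{ho2016}, can learn a locomotion gait from a single trajectory.

\citet{xu2022} asked why so little data is enough over so long a horizon. They studied AIL with the total variation distance (TV-AIL) on MDPs with reachable bad absorbing states (RBAS), and proved that its imitation gap is at most $1$, even for $N=1$. This bound holds for any number of states, so AIL generalizes without function approximation. They also showed that the gap is linear in $H$ when actions do not affect transitions.

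These two classes are extremes. In an RBAS MDP only one policy survives, and the demonstration merely reveals which states count as alive. A real robot can stay upright in many ways, most of them with poor return. The question is therefore how AIL chooses among \emph{safe} actions on states that it has never seen. Bounds that pass through the estimation error of the expert's distribution cannot tell us, because this error is nearly maximal when $NH$ is much smaller than the number of states.

\subsection{Our Contribution}

We consider \emph{diffuse} instances (Assumption~\ref{asmp:diffuse}). The expert mixes on a set of $S$ good states, and transition probabilities into these states are $O(1/S)$. This describes a noisy control system on an arbitrarily fine grid. The discriminator is tabular and, as in GAIL, does not observe the time step.

Each divergence rewards the learner through a function $w$ of the ratio between the demonstrated density and the learner's density. For GAIL, $w(x)=\log_2(1+x)$. Let $q$ be the expert's state distribution. Our central object is the \emph{induced reward}
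\[
\br(s)=\E\Big[w\Big(\frac{Z}{NHq(s)}\Big)\Big],\qquad Z\sim\mathrm{Poisson}\big(NHq(s)\big).
\]
With unlimited data, $\br$ is constant. With limited data and a concave $w$, Jensen's inequality lowers it, and for GAIL it is lowest where the expert is rarely found. We show that this bias decides whether AIL succeeds. In the informal statements below, the parameters of the assumptions and the number of actions are fixed.

\begin{thm}[Informal Statement of Theorem~\ref{thm:upper}]
If the expert is strictly optimal for $\br$, then AIL has imitation gap $O(1)$, uniformly in $H$, $S$ and $N\ge1$.
\end{thm}

For GAIL the condition holds at \emph{every} sample size if the expert is \emph{homing}, meaning that its action is the best way to reach the regions where it spends most of its time. RBAS experts are homing, and so are regulators of a noisy gait or of a balancing task. To our knowledge, this is the first bound for tabular GAIL that is independent of both $H$ and $S$ in the presence of safe non-expert actions. The condition is also necessary, apart from ties.

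\begin{thm}[Informal Statement of Theorem~\ref{thm:lower}]
If the expert is strictly suboptimal for $\br$ on a constant fraction of states, then for some reward AIL has imitation gap $\Omega(H)$ whenever $NH=O(S)$.
\end{thm}

In the limit $NH/S\to0$, the criterion for GAIL and TV-AIL has a simple form: \emph{the expert must be optimal when its own state density is used as the reward}. The next result identifies the one divergence that has no such preference.

\begin{thm}[Informal Statement of Theorem~\ref{thm:kl}]
With forward KL, the gap is $O(H^{3/4})$ for every expert and every state reward, uniformly in $S$. Every other concave $w$ has gap $\Omega(H)$ on some such instance.
\end{thm}

\citet{xu2022} suggested that different divergences should behave alike. Table~\ref{tab:sep} shows that they can differ sharply outside RBAS MDPs. It also shows that additional data can make TV-AIL much worse.

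\begin{table}[t]
\centering
\caption{Imitation gaps on one instance with two safe actions (Proposition~\ref{prop:sep}).}
\label{tab:sep}
\begin{tabular}{lll}
\toprule
Method & Sample size & Imitation gap\\
\midrule
GAIL & all $N,H,S$ & $O(1)$\\
TV-AIL & $NH\le S/2$ & $O(1)$\\
TV-AIL & $NH=3S/2$ & $\Omega(H)$\\
Forward KL & $NH\le S/8$ & $\Omega(\sqrt{H/N})$\\
TV-AIL, matching each time step separately & $NH\le S/8$ & $\Omega(4^{-N}H)$\\
BC, uniform on unseen states & $NH\le S/8$ & $\Omega(H)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:upper} presents the horizon-free bound. Section~\ref{sec:lower} gives its converse and compares divergences. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

The closest work is \citet{xu2022}. We take from it the question, the division into good and bad states, and the idea that later matching losses guide the action on an unseen state. That paper also relaxes the RBAS assumption in two three-state examples with horizons $2$ and $3$.

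Worst-case tabular bounds, such as $SH^2/N$ for BC and $SH^{3/2}/N$ with known transitions, require a sample size that grows with $S$ \citep{rajaraman2020,rajaraman2021}. \citet{ciosek2022} treats one trajectory of a mixing expert. He rewards the support of the data and obtains per-step error $\eta$ from order $S/\eta^2$ transitions. Other results replace $S$ by the complexity of a given policy or reward class \citep{foster2024,joshi2025,li2025}. Recent fast rates for regularized objectives are of the same kind \citep{schlaginhaufen2026,zhou2026}. For the tabular discriminator studied here, that complexity is again of order at least $S$.

\citet{ke2019} and \citet{ghasemipour2019} cast AIL as $f$-divergence minimization and discuss mode-seeking divergences. That effect arises when the learner cannot represent the expert. Ours is caused by sampling, and occurs although the expert is representable. Survival bias in AIL rewards was noted by \citet{kostrikov2019}, and \citet{li2023} showed that pessimism keeps offline agents inside the support of the data. The induced reward goes further by ranking states \emph{within} the expert's support. In statistics, empty cells are known to distort minimum-divergence estimators \citep{lindsay1994,ghosh2017}. \citet{bellemare2017} found a related sampling bias for the Wasserstein loss.

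Our proofs use several established ideas. Testing first-order optimality at the truth is familiar from sparse recovery \citep{wainwright2009}. \citet{rust1997} showed that bounded transition densities allow Bellman backups to be estimated from few sampled states. We also use Poisson approximation for dependent events \citep{freedman1974} and concentration by coupling \citep{paulin2015}.

\section{Preliminary}\label{sec:prelim}

\subsection{Episodic Markov Decision Process}

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a time-homogeneous transition kernel $P$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, a horizon $H$ and an initial distribution $\rho$. A \emph{state reward} does not depend on the action. Policies are Markov, and may be randomized and time-dependent. Let $d^\pi_h(s,a)$ be the law of $(s_h,a_h)$ under $\pi$, and let $d^\pi=\frac1H\sum_{h=1}^Hd_h^\pi$. We write $d^\pi_h(s)$ and $d^\pi(s)$ for the state marginals. The value of $\pi$ is $V(\pi)=H\sum_{s,a}d^\pi(s,a)r(s,a)$. Throughout, $\ell=1+\ln|\mathcal A|$.

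\subsection{Imitation Learning}

The expert $\piE$ is deterministic and stationary, and $q(s)=d^{\piE}(s)$. The learner knows $P$ and $\rho$ but not $r$. It receives $N$ independent expert trajectories, which contain $n=NH$ states $x_1,\dots,x_n$. Let $B(s)$ be the number of visits to $s$, so that $\E B(s)=\lambda_s:=nq(s)$. The empirical distribution is $\hd(s,\piE(s))=B(s)/n$. The \emph{imitation gap} of an output $\hpi$ is $V(\piE)-\E V(\hpi)$.

\subsection{Adversarial Imitation Learning}

\begin{defn}[Reward Shape]
A \emph{shape} is a nondecreasing concave function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$ and $w(1)=1$. Let $u(y)=\int_1^yw(1/t)\,dt$. The method \emph{$w$-AIL} maximizes
\begin{equation}\label{eq:ail}
U(\pi)=\sum_{s:B(s)>0}\frac{B(s)}n\,u\Big(\frac{n\,d^\pi(s,\piE(s))}{B(s)}\Big).
\end{equation}
A policy is an \emph{$\varepsilon$-optimal solution} if its objective is within $\varepsilon$ of the maximum.
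\end{defn}

This is $f$-divergence minimization. The divergence is $\sum_{\hd>0}\hd\,f(d^\pi/\hd)+f'(\infty)\,d^\pi\{\hd=0\}$. Subtracting $f'(\infty)(y-1)$ from $f(y)$ leaves it unchanged, and shows that it is a positive multiple of $-U$ with $w(x)\propto f'(\infty)-f'(1/x)$. In particular,
\[
\text{GAIL: } w(x)=\log_2(1+x),\qquad \text{squared Hellinger: } w(x)=\sqrt x,\qquad \text{forward KL: } w(x)=x.
\]
Here GAIL means the Jensen--Shannon objective without an entropy bonus, and forward KL means $\mathrm{KL}(\hd\,\|\,d^\pi)$. TV-AIL minimizes $\|d^\pi-\hd\|_1=2-2\sum\min\{d^\pi,\hd\}$. If every policy has $d^\pi(s)\le1/n$ on the visited states, this loss equals $-2U$ for the shape $w(x)=\I\{x>0\}$.

We pool the time steps, whereas \citet{xu2022} match each step separately. Table~\ref{tab:sep} shows that the latter can fail with one trajectory once there are safe non-expert actions.

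\section{A Horizon-free Imitation Gap from One Trajectory}\label{sec:upper}

\subsection{Diffuse MDPs}

\begin{asmp}[Diffuse Instances]\label{asmp:diffuse}
There is a set $G$ of $S$ good states with $\rho(G)=1$. The expert never leaves $G$, and no action leads from outside $G$ into $G$. Let $Q(s,s')=P(s'|s,\piE(s))$ on $G$. For some $L\ge1$ and some integer $\tau\ge1$, the following hold for all $s,s'\in G$ and $a\in\mathcal A$.
\begin{itemize}
\item $\rho(s')\le L/S$ and $P(s'|s,a)\le L/S$.
\item $q(s)\ge1/(LS)$.
\item The total variation distance between $Q^\tau(s,\cdot)$ and $Q^\tau(s',\cdot)$ is at most $1/2$.
\end{itemize}
\end{asmp}

The first condition implies that
\begin{equation}\label{eq:cover}
d_h^\pi(s)\le L/S\qquad\text{for all }\pi,\ h\text{ and }s\in G.
\end{equation}
Let $\lambda=n/S$ be the number of samples per good state. When $\lambda$ is small, the demonstrations miss a fraction at least $1-L\lambda$ of the expert's distribution.

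For $s\in G$, let $\Delta_{s,a}(s')=P(s'|s,a)-Q(s,s')$ for $s'\in G$. We measure the effect of an action and its probability of falling by
\[
D(s,a)=\frac SL\max_{s'\in G}|\Delta_{s,a}(s')|\in[0,1],\qquad p(s,a)=1-P(G|s,a).
\]
Let $\nu$ be the stationary law of $Q$. For $v:G\to\mathbb R$, write $\osc(v)=\max v-\min v$ and
\[
\Adv^k_v(s,a)=\sum_{j=0}^{k-1}\big\langle\Delta_{s,a},\,Q^jv-\ip\nu v\big\rangle,\qquad \Adv_v=\Adv_v^\infty.
\]
All inner products are sums over $G$. If $p(s,a)=0$, then $\Adv_v(s,a)$ is the future $v$-reward gained by playing $a$ once and then following the expert.

\subsection{Main Results}

Let $Z_\mu$ be Poisson with mean $\mu$. The induced reward is
\[
\br(s)=g(\lambda_s),\qquad\text{where } g(\mu)=\E\,w(Z_\mu/\mu).
\]
We measure advantages for $\br$ on the scale
\[
\sigma=\frac m\Lambda+\osc(\br),\qquad\text{where } m=\min\{1,\lambda w(1/\lambda)\}\text{ and }\Lambda=\max\{1,\lambda\}.
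\]

\begin{defn}[Stable Expert]
For $\gamma\in(0,1]$, the expert is \emph{$\gamma$-stable} if every $s\in G$ and $a\in\mathcal A$ satisfy
\[
\Adv_{\br}(s,a)\le-\gamma\sigma D(s,a)^2\qquad\text{or}\qquad p(s,a)\ge\gamma D(s,a).
\]
\end{defn}

Thus each action either loses induced reward or risks a fall. The margin is quadratic, so there may be actions arbitrarily close to the expert's.

Distribution matching cannot distinguish two unseen actions with equal transitions, so the true reward must not separate them either. Let $r^{\mathrm E}(s)=r(s,\piE(s))$. We call $r$ \emph{$\beta$-regular} if, for all $s\in G$ and $a\in\mathcal A$,
\[
r(s,a)-r^{\mathrm E}(s)+\Adv_{r^{\mathrm E}}(s,a)\ge-\beta\big(D(s,a)^2+p(s,a)\big).
\]
If all non-expert actions have $D\ge\delta$, then \emph{every} reward is regular with $\beta=3\tau L/\delta^2$, by Lemma~\ref{lem:adv}(a).

From now on, $K$ denotes a fixed polynomial in $L$, $\tau$ and $1/\gamma$ that may change between occurrences. It does not depend on $w$, $S$, $|\mathcal A|$, $H$ or $N$.

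\begin{thm}[Horizon-free Imitation Gap]\label{thm:upper}
Suppose that Assumption~\ref{asmp:diffuse} holds and the expert is $\gamma$-stable. Let $N\ge1$, and let $\hpi$ be any $\varepsilon$-optimal solution of \eqref{eq:ail}. For every $\beta$-regular reward,
\[
V(\piE)-\E V(\hpi)\le K(1+\beta)\Big(1+\frac{\ell^2}N+\frac{H\varepsilon}\sigma\Big).
\]
\end{thm}

Stability involves the shape and the sample size. The next condition involves neither. In it, $Sq$ is the expert's density relative to the uniform law on $G$.

\begin{defn}[Homing Expert]
The expert is \emph{$\gamma$-homing} if, whenever $s\in G$ and $p(s,a)<\gamma D(s,a)$,
\[
\Adv_{\I\{q\ge t\}}(s,a)\le0\ \text{ for all }t,\qquad\text{and}\qquad\Adv_{Sq}(s,a)\le-\gamma D(s,a)^2.
\]
\end{defn}

\begin{cor}[GAIL at Every Sample Size]\label{cor:gail}
Suppose that Assumption~\ref{asmp:diffuse} holds, the expert is $\gamma$-homing, and the reward is $\beta$-regular. For all $S$, $H$ and $N\ge1$, GAIL has imitation gap at most $K(1+\beta)(1+\ell^2/N)$. The same holds for TV-AIL when $NH\le S/L$.
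\end{cor}

We give three examples. The last two start from the stationary law, have no bad states, and are verified in Appendix~\ref{app:examples}.

\begin{example}[RBAS]
In a diffuse RBAS MDP, each non-expert action has $p=1$ and $D\ge1/L$. Hence the expert is $1$-homing and every reward is regular.
\end{example}

\begin{example}[Noisy Gait]\label{ex:gait}
A state $s=(\phi,y)\in\mathbb Z_M^2$, with $M\ge3$, consists of a phase and an offset. The phase follows an autonomous doubly stochastic chain, which has entries at most $L_0/M$ and satisfies the mixing condition with parameter $\tau$. An action $a\in\mathbb Z_M$ produces the offset $F(s)+a+\xi$. The drift $F$ is arbitrary, and the independent noise $\xi$ has law $\kappa(y)=(1+\frac12\cos(2\pi y/M))/M$. The expert plays $y^\star-F(s)$ for an unknown target $y^\star$, and the reward is $\cos^2(\pi(y-y^\star)/M)$. This expert is $1$-homing, with $L=2L_0$ and $\beta=2L_0^2$. From one trajectory, GAIL has gap $O(\log^2M)$ at every horizon.
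\end{example}

\begin{example}[Balancing]\label{ex:balance}
The states are divided equally among levels $0,\dots,J$. An action $a\in\mathcal A\subset[0,\theta]$ moves one level down with probability $a$ and one level up otherwise. A move past an end stays at that end, and the next state is uniform within its level. The expert plays $\theta\in(1/2,1)$. It is homing, with parameters that depend only on $J$ and $\theta$.
\end{example}

\subsection{Toward an Induced-reward Analysis}

\textbf{Step (I): linearize at the expert.} Define
\[
\hr(s)=w\big(B(s)/\lambda_s\big),\qquad s\in G.
\]
This is the reward that the discriminator would give to the expert itself. Since $u$ is concave, every policy satisfies
\begin{equation}\label{eq:linear}
U(\pi)-U(\piE)\le\sum_{s\in G}\hr(s)\big(d^\pi(s,\piE(s))-q(s)\big).
\end{equation}
The performance difference identity (Lemma~\ref{lem:adv}(c)) turns this into
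\begin{equation}\label{eq:cert}
H\big(U(\pi)-U(\piE)\big)\le\sum_{h=1}^H\sum_{s\in G,\,a}d_h^\pi(s,a)\,\Gamma_{H-h}(s,a),
\end{equation}
where
\[
\Gamma_k(s,a)=-\hr(s)\I\{a\ne\piE(s)\}+\Adv^k_{\hr}(s,a)-k\,p(s,a)\ip\nu\hr.
\]
The first term discourages deviations on seen states, and the third discourages falls. For a safe action on an unseen state, only the second term remains.

\textbf{Step (II): average the discriminator through the dynamics.} When $\lambda$ is small, $\hr$ vanishes on most states and is far from $\br$. However, $\Adv^k_{\hr}$ gives each state a weight of order $1/S$. Lemma~\ref{lem:average} shows that for $\lambda\le1$, such sums of $\hr$ and of $\br$ differ by $O(\sigma/\sqrt n)$.

\textbf{Step (III): use the margin.} Against a quadratic margin, noise of size $n^{-1/2}$ costs $O(1/n)$ per step. The total is $O(H/n)=O(1/N)$, so a longer demonstration pays for the longer task. As $\lambda$ grows the margin shrinks polynomially, but unseen states become exponentially rare. This makes the bound uniform in the sample size.

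\begin{rem}
In a time-homogeneous RBAS MDP, $Q$ is entrywise positive and a non-expert action has $\Gamma_k(s,a)=-\sum_{j=0}^kQ^j\hr(s)<0$ for all $k\ge1$. By \eqref{eq:cert}, every maximizer follows the expert until the last step. This gives the pooled analogue of the optimality condition of \citet{xu2022} for every shape, with no dependence on $L$. It also explains why RBAS MDPs do not reveal differences between shapes.
\end{rem}

\section{Beyond Stable Experts}\label{sec:lower}

We now show that stability is needed. Call the expert \emph{$\gamma$-unstable} if there is a set $X\subseteq G$ with $q(X)\ge\gamma$ such that each $s\in X$ has an action $a_s$ with
\[
p(s,a_s)=0\qquad\text{and}\qquad\Adv_{\br}(s,a_s)\ge\gamma\sigma.
\]
Every instance is $\gamma$-stable or $\gamma$-unstable for some $\gamma>0$, unless a safe action with $D>0$ ties exactly with the expert's.

\begin{thm}[Converse]\label{thm:lower}
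Suppose that Assumption~\ref{asmp:diffuse} holds, the expert is $\gamma$-unstable, and $H\ge K\ell e^{14L\lambda}$. Then every maximizer $\hpi$ of \eqref{eq:ail} satisfies
\[
V(\piE)-\E V(\hpi)\ge He^{-5L\lambda}/K.
\]
This holds for the state reward $\I\{s\in G\}(\max\br-\br(s))/\sigma$. It also holds for the reward $\I\{s\in G,a=\piE(s)\}$, for which the expert is optimal.
\end{thm}

\begin{rem}
The bound does not depend on tie-breaking. For large $H$, it is at least $H^{3/4}/K$ as long as $NH\le S\ln H/(20L)$. Conversely, Case~1 in Appendix~\ref{app:upper} shows that \emph{any} expert is recovered with high probability once $NH\ge KS\ln(SH)$, when all good states have been seen. So for $S$ polynomial in $H$, an expert that remains unstable is learned with a constant gap only at the order of sample size that already suffices for BC.
\end{rem}

The induced reward of forward KL is constant. The next theorem shows that the failure above comes from the bias of the divergence, since the same data suffice for forward KL.

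\begin{thm}[Forward KL Is the Only Consistent Shape]\label{thm:kl}
\leavevmode
\begin{enumerate}
\item[(a)] Let $w(x)=x$. Under Assumption~\ref{asmp:diffuse}, every maximizer of \eqref{eq:ail} has imitation gap at most $KH(\ell/(NH))^{1/4}$ for every state reward.
\item[(b)] Let $w$ be any other shape. There are diffuse instances with fixed $L$ and $\tau$, two actions, $N=1$ and $H\to\infty$, on which $w$-AIL has imitation gap $\Omega(H)$. The reward is a state reward for which the expert is optimal.
\end{enumerate}
\end{thm}

Removing the bias has a cost, however. In a \emph{two-class instance}, all states are good and form two classes $G_1,G_2$ of size $S/2$. Each action is a number $a\in[0,1]$. From any state, it leads to a uniform state of $G_1$ with probability $a$, and to a uniform state of $G_2$ otherwise. The expert always plays the same action, and $\rho$ is its stationary law.

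\begin{prop}\label{prop:sep}
Consider the two-class instance with actions $\{1/4,3/4\}$, expert action $3/4$ and reward $\I\{s\in G_1\}$. For $H$ above an absolute constant, all bounds in Table~\ref{tab:sep} hold with absolute constants.
\end{prop}

\section{Conclusion}

With few demonstrations, the discriminator of AIL acts on unseen states through a reward that is determined by the divergence and by the expert's state density. On diffuse instances, optimality for this reward separates a constant imitation gap from a linear one. The preference of GAIL for frequently visited regions therefore explains both its success on regulators and its failure on other experts.

Our results assume known transitions, a deterministic expert and a tabular discriminator. The constants are polynomial in $L$, which can be large for a high-dimensional system with little noise. We have not settled ties in the criterion, or the worst-case exponent of $H$ for forward KL, which lies between $1/2$ and $3/4$. A natural next step is to find the reward induced by a smooth discriminator, such as a kernel or Lipschitz class.

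\begin{thebibliography}{99}\small
\bibitem[Bellemare et al.(2017)]{bellemare2017} M.~Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
\bibitem[Ciosek(2022)]{ciosek2022} K.~Ciosek. Imitation learning by reinforcement learning. \emph{ICLR}, 2022.
\bibitem[Foster et al.(2024)]{foster2024} D.~Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Freedman(1974)]{freedman1974} D.~Freedman. The Poisson approximation for dependent events. \emph{Ann. Probab.}, 1974.
\bibitem[Freedman(1975)]{freedman1975} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem[Ghasemipour et al.(2019)]{ghasemipour2019} S.~Ghasemipour, R.~Zemel, and S.~Gu. A divergence minimization perspective on imitation learning methods. \emph{CoRL}, 2019.
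\bibitem[Ghosh and Basu(2017)]{ghosh2017} A.~Ghosh and A.~Basu. Improvements in the small sample efficiency of the minimum S-divergence estimators under discrete models. arXiv:1702.03557, 2017.
\bibitem[Ho and Ermon(2016)]{ho2016} J.~Ho and S.~Ermon. Generative adversarial imitation learning. \emph{NeurIPS}, 2016.
\bibitem[Joshi et al.(2025)]{joshi2025} N.~Joshi et al. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem[Kakade and Langford(2002)]{kakade2002} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Ke et al.(2019)]{ke2019} L.~Ke et al. Imitation learning as $f$-divergence minimization. arXiv:1905.12888, 2019.
\bibitem[Kostrikov et al.(2019)]{kostrikov2019} I.~Kostrikov et al. Discriminator-actor-critic: Addressing sample inefficiency and reward bias in adversarial imitation learning. \emph{ICLR}, 2019.
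\bibitem[Li et al.(2023)]{li2023} A.~Li, D.~Misra, A.~Kolobov, and C.-A.~Cheng. Survival instinct in offline reinforcement learning. \emph{NeurIPS}, 2023.
\bibitem[Li et al.(2025)]{li2025} S.~Li, D.~Zhou, and W.~Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487, 2025.
\bibitem[Lindsay(1994)]{lindsay1994} B.~Lindsay. Efficiency versus robustness: The case for minimum Hellinger distance and related methods. \emph{Ann. Statist.}, 1994.
\bibitem[Paulin(2015)]{paulin2015} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 2015.
\bibitem[Rajaraman et al.(2020)]{rajaraman2020} N.~Rajaraman, L.~Yang, J.~Jiao, and K.~Ramchandran. Toward the fundamental limits of imitation learning. \emph{NeurIPS}, 2020.
\bibitem[Rajaraman et al.(2021)]{rajaraman2021} N.~Rajaraman et al. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
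\bibitem[Ross and Bagnell(2010)]{ross2010} S.~Ross and D.~Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem[Rust(1997)]{rust1997} J.~Rust. Using randomization to break the curse of dimensionality. \emph{Econometrica}, 1997.
\bibitem[Schlaginhaufen and Kamgarpour(2026)]{schlaginhaufen2026} A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
\bibitem[Wainwright(2009)]{wainwright2009} M.~Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 2009.
\bibitem[Xu et al.(2022)]{xu2022} T.~Xu, Z.~Li, Y.~Yu, and Z.-Q.~Luo. Understanding adversarial imitation learning in small sample regime: A stage-coupled analysis. arXiv:2208.01899, 2022.
\bibitem[Zhou et al.(2026)]{zhou2026} H.~Zhou, S.~Li, A.~Braverman, and W.~Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.
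\end{thebibliography}

\appendix

\section{Proof of Results in Section~\ref{sec:upper}}

The lemmas used below are proved in Appendix~\ref{app:lemmas}. For a random variable, $\|\cdot\|_j$ denotes the $L^j$ norm over the demonstrations.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Define
\[
\Dev(\pi)=\sum_{h=1}^H\sum_{s\in G,\,a}d_h^\pi(s,a)\big(D(s,a)^2+(H-h)p(s,a)\big).
\]
A trajectory leaves $G$ at most once, so $\sum_h\sum_{s\in G,a}d_h^\pi(s,a)p(s,a)\le1$. In particular, $\Dev(\pi)\le2H$. Setting the true reward to zero outside $G$ can only increase the gap. Hence Lemma~\ref{lem:adv}(a,c) and regularity give
\[
V(\piE)-V(\pi)\le(1+\beta)\Dev(\pi)+\beta+4\tau^2L.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\Dev(\hpi)\le K\big(1+\ell^2/N+H\varepsilon/\sigma\big).
\end{equation}
We use that the left side of \eqref{eq:cert} is at least $-H\varepsilon$ for $\pi=\hpi$.

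\medskip\noindent\textbf{Case 1: $\lambda>n^{1/8}$.}
Let $\eta=1/(10\tau L)$. By Lemma~\ref{lem:count}(b), with probability at least $1-4Se^{-\lambda/K}$ we have $|B(s)/\lambda_s-1|\le\eta$ for all $s\in G$. Then $|\hr(s)-1|\le\eta$ by \eqref{eq:scale}. Lemma~\ref{lem:adv}(a) gives, for $a\ne\piE(s)$,
\[
\Gamma_k(s,a)\le-(1-\eta)\big(1+kp(s,a)\big)+4\tau L\eta\le-\tfrac12\big(1+kp(s,a)\big).
\]
On this event, \eqref{eq:cert} yields $\Dev(\hpi)\le2H\varepsilon$, and an exact maximizer never deviates from the expert. Since $H,S\le n$,
\[
\E\Dev(\hpi)\le2H\varepsilon+8n^2e^{-n^{1/8}/K}\le2H\varepsilon+K.
\]
This implies \eqref{eq:goal}, because $\sigma\le2L$ by Lemma~\ref{lem:shape}.

\medskip\noindent\textbf{Case 2: $\lambda\le n^{1/8}$.}
Here $\Lambda^8\le n$, and Lemma~\ref{lem:average} applies. We bound $\Gamma_k$ in three parts.

\emph{The cost of falling.} Lemma~\ref{lem:shape} gives $\ip\nu\br\ge m/(2L)\ge\sigma/(4L^2)$. Let $\mathcal E$ be the event $\ip\nu\hr\ge\sigma/(8L^2)$. Since $\nu\le L/S$, Lemma~\ref{lem:average} and Markov's inequality give $\PP(\mathcal E^c)\le K\Lambda^8/n^2\le K/n$.

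\emph{The induced advantage.} Let $k_0=48\tau L^3/\gamma$ and $e_k=3\tau L(2^{-\lfloor k/\tau\rfloor}+\I\{k<k_0\})$, so that $\sum_ke_k\le K$. Omitting the arguments $(s,a)$, we claim that
\begin{equation}\label{eq:margin}
\Adv^k_{\br}-\frac{kp\sigma}{16L^2}\le-\frac{\gamma\sigma}2D^2+\sigma e_k.
\end{equation}
If $\Adv_{\br}\le-\gamma\sigma D^2$, this follows from the tail bound in Lemma~\ref{lem:adv}(a). Otherwise $p\ge\gamma D$, and we use $\Adv^k_{\br}\le2\tau L\sigma D$. For $k\ge k_0$ we have $kp\sigma/(16L^2)\ge3\tau L\sigma D$, so the left side is at most $-\sigma D$. For $k<k_0$ it is at most $2\tau L\sigma\le\sigma e_k-\sigma$. Both bounds imply \eqref{eq:margin}.

\emph{The noise.} Let $\zeta_k(s)$ be the maximum of $|\Adv^k_{\hr-\br}(s,a)|/D(s,a)$ over actions with $D>0$, or zero if there are none. Let $Y_k(s)=\zeta_k(s)^2/(\gamma\sigma)$. Then
\[
\Adv^k_{\hr-\br}(s,a)\le D\zeta_k(s)\le\frac{\gamma\sigma}4D^2+Y_k(s).
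\]
Lemmas~\ref{lem:adv}(b) and~\ref{lem:average} give $\|Y_k(s)\|_2\le K\sigma\Lambda^4\ell/n$. We claim that
\begin{equation}\label{eq:noise}
\E\big(Y_k(s)-\hr(s)\big)_+\le K\sigma\ell^2/n.
\end{equation}
For $\lambda\le1$ this is immediate. For $\lambda>1$, note that $B(s)\ge\lambda_s/2$ implies $\hr(s)\ge1/2$, and that $(y-1/2)_+\le y^2$. Hence
\[
\big(Y_k(s)-\hr(s)\big)_+\le Y_k(s)\I\{B(s)<\lambda_s/2\}+Y_k(s)^2.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:count}(b), the first term has mean at most $K\sigma\lambda^4e^{-\lambda/K}\ell/n\le K\sigma\ell/n$. The second has mean at most $K\sigma^2\Lambda^8\ell^2/n^2\le K\sigma\ell^2/n$. This proves \eqref{eq:noise}.

Combining the three parts, on $\mathcal E$ we have
\[
\Gamma_k(s,a)\le-\frac{\gamma\sigma}{16L^2}\big(D^2+kp\big)+\sigma e_k+\big(Y_k(s)-\hr(s)\big)_+.
\]
This also holds for the expert action, where $\Gamma_k=D=p=0$. Insert it into \eqref{eq:cert} and use \eqref{eq:cover} for the last term. On $\mathcal E$,
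\[
\frac{\gamma\sigma}{16L^2}\Dev(\hpi)\le H\varepsilon+K\sigma+\frac LS\sum_{k=0}^{H-1}\sum_{s\in G}\big(Y_k(s)-\hr(s)\big)_+.
\]
The right side no longer involves $\hpi$. By \eqref{eq:noise}, its mean is at most $H\varepsilon+K\sigma(1+\ell^2/N)$. The event $\mathcal E^c$ adds at most $2H\cdot K/n\le K$ to $\E\Dev(\hpi)$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:gail}}

Let $\varphi(x)=g(\lambda x)$ for $x\in[1/L,L]$, so that $\br=\varphi(Sq)$. We will show that, for absolute constants $c,C>0$,
\begin{equation}\label{eq:slope}
cL^{-2}\,m/\Lambda\le\varphi'(x)\le CL^2\,m/\Lambda.
\end{equation}
Given \eqref{eq:slope}, we have $\sigma\le(1+CL^3)m/\Lambda$, so $b:=\min\varphi'\ge\sigma/K$. The function $\br-bSq$ is nondecreasing in $q$. It is therefore a constant plus a nonnegative combination of indicators $\I\{q\ge t\}$. Now $\Adv_v$ is linear in $v$ and vanishes on constants. Hence $\Adv_{\br}\le-b\gamma D^2$ whenever $p<\gamma D$. The expert is $(\gamma/K)$-stable, and Theorem~\ref{thm:upper} applies.

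For TV-AIL with $\lambda\le1/L$, \eqref{eq:cover} shows that the shape is $\I\{x>0\}$. Then $m/\Lambda=\lambda$ and $\varphi'(x)=\lambda e^{-\lambda x}\in[\lambda/e,\lambda]$, which gives \eqref{eq:slope}.

For GAIL, we use $\ln(1+x)=\int_0^\infty e^{-t}(1-e^{-tx})\,dt/t$ and $\E e^{-tZ_\mu/\mu}=\exp(-\mu(1-e^{-t/\mu}))$. Differentiating under the integral gives
\[
(\ln2)\,g'(\mu)=\int_0^\infty e^{-t}\,\exp\big(-\mu(1-e^{-t/\mu})\big)\,\Big(1-\big(1+\tfrac t\mu\big)e^{-t/\mu}\Big)\frac{dt}t.
\]
The second factor lies in $[e^{-t},1]$ and the third is nonnegative. Therefore
\[
I(2\mu)\le(\ln2)\,g'(\mu)\le I(\mu),\qquad\text{where }I(\mu)=\ln(1+1/\mu)-\frac1{1+\mu}.
\]
Let $\psi(\mu)=\mu w(1/\mu)$ for $\mu\le1$ and $\psi(\mu)=1/\mu$ for $\mu\ge1$. Then $\psi(\lambda)=m/\Lambda$. By \eqref{eq:scale}, $\psi(x\mu)/\psi(\mu)$ always lies between $x$ and $1/x$. The ratio $\mu I(\mu)/\psi(\mu)$ is positive and continuous, with limits $\ln2$ at zero and $1/2$ at infinity. So $\mu g'(\mu)/\psi(\mu)$ lies between two positive absolute constants. Since $\varphi'(x)=x^{-1}\cdot\lambda x\,g'(\lambda x)$, we obtain \eqref{eq:slope}. \qed

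\subsection{Verification of the Examples}\label{app:examples}

In Example~\ref{ex:gait}, $Sq(\phi,y)=M\kappa(y-y^\star)$, and Assumption~\ref{asmp:diffuse} holds with $L=2L_0$. Let $\delta=a-\piE(s)$ and $z=|\sin(\pi\delta/M)|$. If $v$ depends only on $y$, then $Qv$ is constant, so
\[
\Adv_v(s,a)=\sum_y\big(\kappa(y-y^\star-\delta)-\kappa(y-y^\star)\big)v(y).
\]
A superlevel set of $\kappa$ has at least as much $\kappa$-mass as any of its translates. This gives the first homing condition. Direct summation gives $\Adv_{Sq}=-z^2/4$. The difference of the two translates is a sinusoid with amplitude $z/M$ and root mean square $z/(\sqrt2M)$. Hence $z/(2\sqrt2L_0)\le D\le z/2$, and
\[
-2L_0^2D^2\le\Adv_{Sq}\le-D^2.
\]
The reward equals $Sq-1/2$, so both claims follow.

In Example~\ref{ex:balance}, $q$ is proportional to $((1-\theta)/\theta)^j$ on level $j$. Coupling the moves shows that $Q$ preserves nonincreasing functions of the level. An action $a$ shifts mass $\theta-a$ from a lower level to a higher one. So every term of $\Adv_v$ is nonpositive when $v$ is nonincreasing in the level. For $v=Sq$, the first term is at most $-c(J,\theta)(\theta-a)$ with $c(J,\theta)>0$. Finally, $D\le\theta-a$ if we take $L\ge J+1$.

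\section{Proof of Results in Section~\ref{sec:lower}}

In this appendix, $d^\pi$ without arguments is the state marginal restricted to $G$. Let $\omega_0=\rho$, and let $\omega_{s,a}$ be the restriction of $P(\cdot|s,a)$ to $G$ for $s\in G$. The flow equation gives $d^\pi=\sum_j\alpha_j\omega_j$, where $\alpha_0=1/H$ and $\alpha_{s,a}=\frac1H\sum_{h<H}d^\pi_h(s,a)$. By \eqref{eq:cover}, for every policy and all real numbers $z_j$,
\begin{equation}\label{eq:mixture}
\sum_j\alpha_j|z_j|\le|z_0|+\frac LS\sum_{s\in G}\max_a|z_{s,a}|.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

The assumption on $H$ implies $\lambda\le\sqrt n$ and $S=n/\lambda\ge2L$. Note also that $\Lambda\le e^{L\lambda}$.

\medskip\noindent\textbf{Step 1: a policy with a larger objective than the expert's.}
Let $X_0=\{s\in X:B(s)=0\}$. Given the past, each demonstrated state equals $s$ with probability at most $L/S$. Hence
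\[
\E q(X_0)\ge\gamma(1-L/S)^n\ge\gamma e^{-2L\lambda}.
\]
Let $\pi^t$ play $a_s$ with probability $t$ on each $s\in X_0$, and follow the expert otherwise. It never leaves $G$. Applying Lemma~\ref{lem:adv}(b,c) to the indicator of a state $y$ gives
\[
|d^{\pi^t}(y)-q(y)|\le4\tau L^2t/S\le\delta q(y),\qquad\text{where }\delta=4\tau L^3t.
\]
We will choose $t$ so that $\delta\le1/2$.

Consider the summand of \eqref{eq:ail} for a visited state $s$, as a function of the occupancy $z$. Its derivative is $w(B(s)/(nz))$. By \eqref{eq:scale}, this is within $2\delta\hr(s)$ of $\hr(s)$ when $|z-q(s)|\le\delta q(s)$. Since $\pi^t$ follows the expert on visited states,
\[
U(\pi^t)-U(\piE)\ge\ip\hr{d^{\pi^t}-q}-2\delta^2\ip\hr q.
\]
Lemma~\ref{lem:shape} gives $\E\ip\hr q\le Lm\le L\sigma\Lambda$. Lemma~\ref{lem:adv}(c) gives
\[
\ip\hr{d^{\pi^t}-q}=\frac tH\sum_{h=1}^H\sum_{s\in X_0}d_h^{\pi^t}(s)\Adv_{\hr}^{H-h}(s,a_s).
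\]
For $s\in X$, Lemma~\ref{lem:adv}(a) gives
\[
\Adv_{\hr}^k(s,a_s)\ge\gamma\sigma-2\tau L\sigma2^{-\lfloor k/\tau\rfloor}-|\Adv^k_{\hr-\br}(s,a_s)|.
\]
For the first term we use $d^{\pi^t}\ge q/2$. For the last we use \eqref{eq:cover}, extend the sum from $X_0$ to $X$, and apply Lemmas~\ref{lem:adv}(b) and~\ref{lem:average}. This yields
\[
\E\big[U(\pi^t)-U(\piE)\big]\ge t\sigma\Big(\frac{\gamma^2}2e^{-2L\lambda}-\frac{K_0\Lambda^2}{\sqrt H}\Big)-K_0t^2\sigma\Lambda
\]
for a polynomial $K_0\ge\tau L^3$. By the assumption on $H$, the bracket is at least $\gamma^2e^{-2L\lambda}/4$. Take $t=\gamma^2e^{-2L\lambda}/(8K_0\Lambda)$, which gives $\delta\le1/2$. Since $U(\hpi)\ge U(\pi^t)$, there is a polynomial $K_1$ with
\begin{equation}\label{eq:gain}
\E\big[U(\hpi)-U(\piE)\big]\ge\sigma e^{-5L\lambda}/K_1.
\end{equation}

\noindent\textbf{Step 2: every maximizer moves toward the induced reward.}
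Since $\hr\ge0$, \eqref{eq:linear} gives $U(\hpi)-U(\piE)\le\ip\hr{d^{\hpi}-q}$. By \eqref{eq:mixture}, Lemma~\ref{lem:average} and the assumption on $H$,
\[
\E\sup_\pi\big|\ip{\hr-\br}{d^\pi-q}\big|\le K\sigma\Lambda^2\sqrt{\ell/n}\le\sigma e^{-5L\lambda}/(2K_1).
\]
With \eqref{eq:gain}, this gives $\E\ip\br{d^{\hpi}-q}\ge\sigma e^{-5L\lambda}/(2K_1)$. For the first reward in the theorem,
\[
V(\piE)-V(\hpi)=\frac H\sigma\Big(\big(1-d^{\hpi}(G)\big)\max\br+\ip\br{d^{\hpi}-q}\Big),
\]
and the claim follows.

For the second reward, $V(\piE)-V(\hpi)$ is the expected number of steps spent outside $G$ or on a non-expert action. By Lemma~\ref{lem:adv}(a,c), the value difference for any reward is at most $3\tau L$ times this number. So the second claim follows from the first. \qed

\subsection{Proof of Theorem~\ref{thm:kl}}

(a) Let $y=d^{\hpi}/q\in[0,L^2]$. For $v:G\to\mathbb R$, write $\mathcal D(v)=\frac1n\sum_iv(x_i)-\ip qv$, which has mean zero for fixed $v$. Since $U(\hpi)\ge U(\piE)$, we have $\sum_i\ln y(x_i)\ge0$. By Taylor's theorem, $\ln y\le y-1-(y-1)^2/(2L^4)$ on $(0,L^2]$. Also $\ip q{y-1}\le0$. Together these give
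\[
\ip q{(y-1)^2}\le2L^4\mathcal D(y)-\mathcal D\big((y-1)^2\big)\le4L^4|\mathcal D(y)|+|\mathcal D(y^2)|.
\]
Write $y=\sum_j\alpha_jy_j$ with $y_j=\omega_j/q\in[0,L^2]$. Then $y^2=\sum_{j,j'}\alpha_j\alpha_{j'}y_jy_{j'}$. By Lemma~\ref{lem:bd}, each $\mathcal D(y_j)$ and $\mathcal D(y_jy_{j'})$ is sub-Gaussian with variance proxy $K/n$. Apply \eqref{eq:mixture} once for $y$ and twice for $y^2$. Each resulting maximum has at most $|\mathcal A|^2$ terms, so
\[
\E\ip q{(y-1)^2}\le K\sqrt{\ell/n}.
\]
For a state reward, $V(\piE)-V(\hpi)\le H\ip q{|y-1|}$. Cauchy--Schwarz completes the proof.

(b) We first show that $g(1)<1$. Otherwise, equality holds in Jensen's inequality, so $w$ agrees on all nonnegative integers with a supporting line at $1$. This line passes through $(0,0)$ and $(1,1)$, and concavity forces $w(x)=x$.

The proof of Lemma~\ref{lem:shape} shows that $g(\mu)\ge1-1/(2\sqrt\mu)$. Hence there is an integer $\mu$ with $g(\mu)>g(1)$. Take the two-class instance with expert action $\mu/(\mu+1)$ and second action $1$, and let $n=H=(\mu+1)S/2$. Then $\lambda_s=\mu$ on $G_1$ and $\lambda_s=1$ on $G_2$. On every state, the second action has
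\[
\Adv_{\br}=\frac{g(\mu)-g(1)}{\mu+1}>0.
\]
So the expert is $\gamma$-unstable, and none of $L,\tau,\lambda,\gamma$ depends on $S$. Apply Theorem~\ref{thm:lower} with $S\to\infty$. Its state reward is a positive multiple of $\I\{s\in G_2\}$, for which the expert is optimal. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}

Here $L=2$ and $\tau=1$. The non-expert action has $D=1/2$ and $\Adv_{\I\{\cdot\in G_1\}}=\Adv_{Sq}=-1/2$. So the first two rows follow from Corollary~\ref{cor:gail}.

The demonstrated states are i.i.d. Under any policy, $d_h^\pi$ is uniform within each class, with $d_h^\pi(G_1)\le3/4$ and $d_h^\pi(s)\le3/(2S)$. Writing $\theta=d^\pi(G_1)$, we have $V(\piE)-V(\pi)=H(3/4-\theta)\ge0$. Call a policy \emph{faithful} if it follows the expert on all visited states.

\medskip\noindent\textbf{TV-AIL with $n=3S/2$.} The overlap $\sum\min\{d^\pi,\hd\}$ over state-action pairs is at most
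\[
\Phi(\theta)=\frac1n\Big(\sum_{s\in G_1}\min\{3\theta,B(s)\}+\sum_{s\in G_2}\min\{3(1-\theta),B(s)\}\Big),
\]
with equality for faithful policies. On $[0.7,0.75]$, the function $\Phi$ is affine. Its slope is the fraction of $G_1$ with $B\ge3$ minus the fraction of $G_2$ with $B\ge1$. By Lemmas~\ref{lem:bd} and~\ref{lem:count}(a), as $n\to\infty$ this slope converges in probability to
\[
\PP(Z_{9/4}\ge3)-\PP(Z_{3/4}\ge1)<0.40-0.52<0.
\]
Likewise, the unvisited fractions of the two classes converge to $e^{-9/4}>0.1$ and $e^{-3/4}>0.47$. So with probability tending to one, the slope is negative and every $d_h^\pi$ puts mass at least $0.19$ on unvisited states.

Playing $1/4$ on all those states gives $\theta\le0.655+0.095/H\le0.7$. By continuity, some faithful policy has $\theta=0.7$. Every solution therefore has $\theta\le0.7$ and loses at least $H/20$.

\medskip\noindent\textbf{Forward KL and BC with $n\le S/8$.} Visited states have mass at most $3/16$ under every $d_h^\pi$. So BC loses at least $13/64$ at each step after the first. Playing $1/4$ on all unvisited states gives $d_h^\pi(G_1)\le11/32$ for $h\ge2$. Hence faithful policies attain every $\theta\in[1/2,3/4]$ when $H\ge3$.

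Let $\widehat\theta$ be the fraction of samples in $G_1$. Up to an additive constant, the forward KL objective is at most $\widehat\theta\ln\theta+(1-\widehat\theta)\ln(1-\theta)$, with equality for faithful policies. So every solution has $\theta=\widehat\theta$ when $\widehat\theta\in[1/2,3/4]$. By the central limit theorem, the gap is $\Omega(H/\sqrt n)$.

\medskip\noindent\textbf{Matching each step separately.} Since $d_h^\pi(s)\le1/N$, this method maximizes the return of the reward that equals $1$ at step $h$ on the pairs demonstrated at step $h$, and $0$ elsewhere. Its optimal value function at step $h$ is a constant plus $b_h\in[0,1]$ times the indicator of the states seen at that step. The continuation values of the two actions thus differ by at most $N/S<1$, which gives $b_h>0$.

With probability $4^{-N}$, all samples at step $h+1$ lie in $G_2$. Action $1/4$ is then strictly better on every state unseen at step $h$. These states have mass at least $13/16$, so the gap is at least $\frac{13}{32}4^{-N}(H-1)$. \qed

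\section{Technical Lemmas}\label{app:lemmas}

Assumption~\ref{asmp:diffuse} holds throughout.

\begin{lem}\label{lem:adv}
Let $s\in G$, $a\in\mathcal A$ and $D=D(s,a)$.
\begin{enumerate}
\item[(a)] $|\Adv_v^k(s,a)|\le2\tau LD\osc(v)$ and $|\Adv_v(s,a)-\Adv_v^k(s,a)|\le2\tau LD\osc(v)\,2^{-\lfloor k/\tau\rfloor}$.
\item[(b)] $\Adv_v^k(s,a)=\ip cv$ for a vector $c$ that does not depend on $v$ and has $\max|c|\le4\tau L^2D/S$.
\item[(c)] Let $R$ be a reward that vanishes outside $G$, with value $V_R$, and let $v(s)=R(s,\piE(s))$. Then
\[
V_R(\pi)-V_R(\piE)=\sum_{h=1}^H\sum_{s\in G,\,a}d_h^\pi(s,a)\Big(R(s,a)-v(s)+\Adv_v^{H-h}(s,a)-(H-h)p(s,a)\ip\nu v\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Mixing gives $|Q^jv-\ip\nu v|\le2^{-\lfloor j/\tau\rfloor}\osc(v)$. Also $\sum_{s'}|\Delta_{s,a}(s')|\le LD$. Summing over $j$ proves (a).

For (b), the entry $c(y)$ is $\Adv^k_v(s,a)$ for the indicator $v$ of $y$. Since $\nu(y)\le L/S$, the term $j=0$ is at most $2L^2D/S$ in absolute value. The remaining terms form $\Adv^{k-1}_{Qv}$, and $\osc(Qv)\le L/S$. By (a), they contribute at most $2\tau L^2D/S$.

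For (c), the expert's value with $k$ steps left is $\sum_{j<k}Q^jv$ on $G$ and zero elsewhere. Since $\sum_{s'}\Delta_{s,a}(s')=-p(s,a)$, the bracket is the advantage of $a$ relative to this value function. Telescoping along $\pi$ gives the identity \citep{kakade2002}.
\end{proof}

Monotonicity, concavity and $w(0)=0$ imply that
\begin{equation}\label{eq:scale}
\min\{1,c\}\,w(x)\le w(cx)\le\max\{1,c\}\,w(x)\qquad\text{for all }c,x\ge0.
\end{equation}

\begin{lem}\label{lem:shape}
For $s\in G$, we have $m/(2L)\le\br(s)\le Lm$ and $\E\hr(s)\le Lm$. Hence $m/\Lambda\le\sigma\le2Lm$. On the nonnegative integers, $b\mapsto w(b/\lambda_s)$ is Lipschitz with constant $Lm\Lambda/\lambda$.
\end{lem}

\begin{proof}
Let $m(\mu)=\min\{1,\mu w(1/\mu)\}$. Since $\lambda_s/\lambda\in[1/L,L]$, \eqref{eq:scale} gives $m(\lambda_s)/m\in[1/L,L]$. If $Z$ is a nonnegative integer variable with mean $\mu$, then $\E w(Z/\mu)\le m(\mu)$ by Jensen's inequality and \eqref{eq:scale}. This proves the upper bounds.

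For $\mu\le1$, we have $g(\mu)\ge(1-e^{-\mu})w(1/\mu)\ge m(\mu)/2$. For $\mu\ge1$,
\[
g(\mu)\ge\E\min\{1,Z_\mu/\mu\}=1-\frac{\E|Z_\mu-\mu|}{2\mu}\ge1-\frac1{2\sqrt\mu}\ge\frac12.
\]
This proves the lower bound. By concavity, the Lipschitz constant is $w(1/\lambda_s)\le Lw(1/\lambda)\le Lm\Lambda/\lambda$.
\end{proof}

\begin{lem}\label{lem:bd}
Suppose that changing one argument of $F:G^n\to\mathbb R$ changes its value by at most $\delta$. Then $F(x_1,\dots,x_n)-\E F$ is sub-Gaussian with variance proxy $n\tau^2\delta^2$.
\end{lem}

\begin{proof}
Fix $x_1,\dots,x_{i-1}$ and two values of $x_i$. Couple the two continuations so that they merge with probability at least $1/2$ after each block of $\tau$ steps, and use the same later trajectories. In expectation, they differ in at most $2\tau$ positions. So each increment of the Doob martingale has conditional range at most $2\tau\delta$, and Hoeffding's lemma applies.
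\end{proof}

\begin{lem}\label{lem:count}
Let $s\in G$.
\begin{enumerate}
\item[(a)] For every $1$-Lipschitz $\varphi$, \ $|\E\varphi(B(s))-\E\varphi(Z_{\lambda_s})|\le\tau L\lambda/\sqrt n+L^2\lambda^2/n$.
\item[(b)] For $\eta\in(0,1]$, \ $\PP(|B(s)-\lambda_s|>\eta\lambda_s)\le4e^{-\eta^2\lambda/K}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p_i=\PP(x_i=s\mid x_1,\dots,x_{i-1})\le L/S$ and $T=\sum_ip_i$. Then $\E T=\lambda_s$. Each $p_i$ depends only on $x_{i-1}$. By Lemma~\ref{lem:bd}, $T-\lambda_s$ is sub-Gaussian with variance proxy $\tau^2L^2\lambda^2/n$.

(a) Define $z_0=\lambda_s$, $p_i'=\min\{p_i,z_{i-1}\}$ and $z_i=z_{i-1}-p_i'$. Using fresh randomness, keep a visit to $s$ at time $i$ with probability $p_i'/p_i$. Let $B_i'$ be the number of visits kept up to time $i$. Then
\[
\E[B(s)-B_n']=\E(T-\lambda_s)_+\qquad\text{and}\qquad z_n=(\lambda_s-T)_+.
\]
Let $\Psi(b,z)=\E\varphi(b+Z_z)$, which is $1$-Lipschitz in $b$. Condition on the past before time $i$. Then $\Psi(B'_{i-1},z_{i-1})$ is the mean of $\Psi(B'_{i-1}+Z_{p_i'},z_i)$, while $B_i'-B'_{i-1}$ is Bernoulli with mean $p_i'$. The Wasserstein distance between the Bernoulli and Poisson laws of mean $p$ is $2(e^{-p}-1+p)\le p^2$. Telescoping gives
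\[
|\E\Psi(B_n',z_n)-\Psi(0,\lambda_s)|\le nL^2/S^2.
\]
Also $|\Psi(B_n',z_n)-\varphi(B_n')|\le z_n$. The total error is thus at most $\E|T-\lambda_s|+L^2\lambda^2/n$, which proves (a).

(b) The martingale $B(s)-T$ has increments bounded by $1$ and predictable variance at most $L\lambda$. The inequality of \citet{freedman1975} gives
\[
\PP(|B(s)-T|\ge x)\le2\exp\Big(-\frac{x^2}{2L\lambda+2x/3}\Big).
\]
Since $\lambda\le n$, we also have $\PP(|T-\lambda_s|\ge x)\le2\exp(-x^2/(2\tau^2L^2\lambda))$. Take $x=\eta\lambda/(2L)\le\eta\lambda_s/2$ in both bounds.
\end{proof}

\begin{lem}\label{lem:average}
Suppose that $\lambda\le\sqrt n$. Let $c_1,\dots,c_J$ be deterministic vectors on $G$ with entries at most $1/S$ in absolute value. Then
\[
\Big\|\max_{j\le J}|\ip{c_j}{\hr-\br}|\Big\|_4\le K\sigma\Lambda^2\sqrt{\frac{1+\ln J}n}.
\]
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:shape} and~\ref{lem:count}(a), for every $s\in G$,
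\[
|\E\hr(s)-\br(s)|\le\frac{Lm\Lambda}\lambda\Big(\frac{\tau L\lambda}{\sqrt n}+\frac{L^2\lambda^2}n\Big)\le\frac{Km\Lambda}{\sqrt n}.
\]
The same bound therefore holds for $|\E\ip{c_j}{\hr-\br}|$.

Changing one demonstrated state changes two counts by one. By Lemma~\ref{lem:shape}, it changes $\ip{c_j}\hr$ by at most $2Lm\Lambda/(S\lambda)=2Lm\Lambda/n$. By Lemma~\ref{lem:bd}, the centered variable $\ip{c_j}{\hr-\E\hr}$ is sub-Gaussian with variance proxy $Km^2\Lambda^2/n$. The maximum of $J$ such variables in absolute value has $L^4$ norm at most $Km\Lambda\sqrt{(1+\ln J)/n}$. Finally, $m\le\sigma\Lambda$.
\end{proof}

\end{document}
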